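# What the Order of Traffic Is Worth in Auto-bidding

Claude

*Autonomous unpublished manuscript*

## Abstract

Lightweight auto-bidders replace sequence models by a forecast of the total remaining traffic, on the ground that bidding is a knapsack problem in which order does not matter. We determine what this simplification costs. Consider $T$ independent bounded requests with arbitrary time-varying distributions, and suppose that a bidder who knows their order can achieve regret $r\in[1,\sqrt T]$ against the forecast linear program. Under a budget constraint, the best regret that can be guaranteed without the order is $r^{16/25}T^{9/50\pm o(1)}$. In particular, bounded regret becomes $T^{9/50\pm o(1)}$. An algorithm that uses two aggregate curves and re-solves a constant number of times attains this rate up to $T^\varepsilon$. Given one spending curve in addition, the same algorithm has regret $rT^\varepsilon$. Once a cost-per-click cap is added, the best guarantee without the order is $\Theta(\sqrt T)$, even when knowing the order gives vanishing regret.

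## 1 Introduction

An advertising campaign buys requests one at a time, subject to a budget and often to bounds on cost-per-click (CPC). If all traffic were known, a linear program (LP) would give the best decisions. Since it is not, the designer must choose what to predict.

Reinforcement learning and generative bidding model the day as a sequence. Yang, Luo, Jin and Zhu [1] argue that this is unnecessary. Their reason is that the optimal threshold of a knapsack depends on which items exist and not on when they appear. Their deployed algorithm, BiCB, predicts the remaining cost and clicks as functions of the dual variables and re-solves. A later controller is built on the same kind of aggregate forecast [2].

The argument is exact for deterministic traffic. With random traffic it leaves out one effect: a fluctuation can be corrected only by requests that arrive after it. An aggregate forecast shows how many nearly marginal requests remain, but not whether they will come in time. Worst-case analysis does not detect this effect, because the worst-case regret is $\Theta(\sqrt T)$ with or without the order.

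We therefore ask a finer question. On traffic where an ideal sequence model has regret $r$, what can be guaranteed without the order? The contributions are:

1) For a budget constraint, the answer is $r^{16/25}T^{9/50\pm o(1)}$. No stationarity, density, finite-support or non-degeneracy assumption is made.
2) The upper bound comes from a lightweight algorithm that adds a safety stock and an alarm to re-solving.
3) For a budget and a CPC cap, the answer is $\Theta(\sqrt T)$ for every $r\ge1$. Thus no use of unordered forecasts improves on the guarantee of a static plan.
4) For a budget constraint, the median spending curve of a good policy carries all the useful information about order, up to a factor $T^\varepsilon$ in regret.

## 2 Formulation and Dual Analysis

Request $t$ is a triple $(c_t,k_t,v_t)\in[0,1]^3$ of cost, clicks and value per unit cost. In the notation of [1], after normalization, $c=pctr\cdot wp$, $k=pctr$ and $v=obj/wp$. The requests are independent with laws $F_1,\dots,F_T$. The campaign has budget $B\in[0,T]$ and CPC bounds $0\le C_l\le C_u\le1$.

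After seeing request $t$, a policy irrevocably chooses $x_t\in[0,1]$, possibly at random. Its payoff is

$$\Pi=\sum_t c_tv_tx_t-\Big(\sum_t c_tx_t-B\Big)^+-\Big(\sum_t(c_t-C_uk_t)x_t\Big)^+-\Big(\sum_t(C_lk_t-c_t)x_t\Big)^+ .$$

In budget-constrained bidding (BCB), the last two terms are absent. BCB is equivalent to having a hard budget: since $v_t\le1$, stopping when the money runs out never lowers $\Pi$.

Let $\mathrm{LP}$ be the largest expected value when each $x_t$ is a function of request $t$ and the constraints hold in expectation. It bounds the expected optimum of the constrained hindsight problem from above. The **regret** of a policy is $\mathrm{LP}-\mathbb E\Pi$.

- An **order-aware** policy knows the sequence $F_1,\dots,F_T$.
- An **order-free** policy knows, at request $t$, the requests so far, the laws $F_1,\dots,F_t$, and the unordered multiset $\{F_{t+1},\dots,F_T\}$.

An order-free policy can compute the exact distribution of every aggregate of the remaining traffic. Let $\mathcal I(T,r)$ be the set of instances on which some order-aware policy has regret at most $r$. We study

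$$\mathcal R(T,r)=\inf_{\text{order-free policies}}\ \sup_{\mathcal I(T,r)}\ \text{regret},$$

written $\mathcal R_{\rm BCB}$ or $\mathcal R_{\rm CPC}$ according to the constraints.

**Dual form of BCB.** A *threshold rule* is a function $f(v)=1\{v>q\}+\theta1\{v=q\}$ with $q\in\mathbb R$ and $\theta\in[0,1]$. Any two such rules are pointwise comparable. Between two of them, the expected cost takes every intermediate value.

Let $b_t$ be the budget left after request $t$, and let $n$ be the last request. Suppose a rule $f_0$ with threshold $p\in[0,1]$ has expected cost exactly $b_0$. By duality, $\mathrm{LP}=pb_0+\sum_t\mathbb E\,c_t(v_t-p)^+$. Every policy therefore satisfies

$$\text{regret}=\mathbb E\big[\mathrm{Loss}+p\,b_n^++(1-p)\,b_n^-\big],\qquad \mathrm{Loss}=\sum_t c_t|v_t-p|\,|x_t-f_0(v_t)|. \tag{1}$$

**Padding.** For the algorithm, append $T$ fictitious requests with $(c,v)=(1,1)$ and then $T$ with $(c,v)=(1,0)$. Set $n=3T$ and $b_0=B+T$. Then $f_0$ exists, and $\mathrm{LP}$ increases by exactly $T$.

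The payoff of a padded policy exceeds that of its first $T$ decisions by at most $T$. Conversely, any original policy can buy fictitious requests in order until $b_n=0$, which raises its payoff by exactly $T$. So it suffices to bound regret on the padded instance. An instance of $\mathcal I(T,r)$ then has a *reference policy* with

$$b_n^*=0,\qquad \mathbb E\,\mathrm{Loss}^*\le r. \tag{2}$$

Let $\beta_t^*$ be a median of its remaining budget $b_t^*$.

## 3 Solution based on Aggregate Prediction

For a function $f$ and an interval $I$ of requests, let $m_f(I)$ and $\sigma_f(I)$ be the mean and standard deviation of $\sum_{u\in I}c_uf(v_u)$. Let $Z_f(I)$ be this sum minus its mean. When $f$ or $I$ is random, these quantities are computed for fixed arguments and then evaluated at the realized ones.

The algorithm needs two forecasts, $m_f(t,n]$ and $\sigma_f(t,n]^2$, for threshold rules $f$. Both are sums over the remaining requests, so both are order-free. The first is the cost curve that BiCB predicts.

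Fix $\varepsilon\in(0,1/2)$. If $r>T^{1/2-\varepsilon}$, the algorithm follows $f_0$ throughout. Otherwise it runs in one of two modes: order-free, with $d=1/4$, or guided by $\beta^*$, with $d=0$. Put

$$K=\lceil100/\varepsilon^2\rceil,\qquad \gamma=(1+d)^2-1,\qquad Q^{(1+\gamma)K+4}=\sqrt T/r,$$

$$\zeta=\sqrt{2\log Q},\qquad z=\zeta\sqrt K,\qquad G=rQ^{\gamma K+5\sqrt K+8},\qquad \delta_j=GQ^j/\sqrt T .$$

Round $j$ has a plan $f_j$, which may be overridden only inside the *window* $|v-p|\le\delta_j$. The edges of the window define the rules $h_j=1\{v>p+\delta_j\}$ and $g_j=1\{v\ge p-\delta_j\}$. Write

$$H_j(t)=m_{h_j}(t,n],\qquad P_j(t)=m_{f_j}(t,n],\qquad M_j(t)=m_{g_j}(t,n].$$

Abbreviate $Z_j=Z_{f_j}$, $\sigma_j=\sigma_{f_j}$ and $\sigma_j(t)=\sigma_j(t,n]$. At time $t$ in round $j$, the *safety stock* and the *target* are

$$w_t=(z+\zeta)\sigma_j(t),\qquad \beta_t=\begin{cases}\tfrac12\big(H_j(t)+M_j(t)\big)&\text{if } d=1/4,\\ \beta_t^*&\text{if } d=0.\end{cases}$$

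**Algorithm 1.** Start with $t_0=0$, $S_0=\sqrt T$ and the plan $f_0$. For $j=0,\dots,K-1$, round $j$ serves the requests in $(t_j,t_{j+1}]$ as follows.

1. *Serve request $t$.* Let $b^\circ=b_{t-1}-c_tf_j(v_t)$.
   - If $v_t$ is in the window and $b^\circ<\min\{\beta_t,\,H_j(t)+w_t\}$, force $x_t=0$.
   - If $v_t$ is in the window and $b^\circ>\max\{\beta_t,\,M_j(t)-w_t\}$, force $x_t=1$.
   - Otherwise set $x_t=f_j(v_t)$.
2. *End the round.* Let $t_{j+1}$ be the first $t\ge t_j$ at which one of the following holds, with priority to the first.
   - **Drop:** $\sigma_j(t)\le S_j/Q$. Set $S_{j+1}=S_j/Q$.
   - **Alarm:** $|Z_j(s,t]|>\zeta\sigma_j(s,t]+\sigma_j(s)$ for some $s\in[t_j,t)$. Set $S_{j+1}=S_j$.
3. *Re-solve.* Choose a threshold rule $f_{j+1}$ between $h_j$ and $g_j$ whose expected remaining cost is closest to $b_{t_{j+1}}$.

After time $t_K$, follow $f_K$.

## 4 Theoretical Analysis

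**Theorem 1.** *For every $\varepsilon>0$, all sufficiently large $T$, and all $r\in[1,\sqrt T]$,*

$$r^{16/25}\,T^{9/50-\varepsilon}\ \le\ \mathcal R_{\rm BCB}(T,r)\ \le\ r^{16/25}\,T^{9/50+\varepsilon}.$$

*Algorithm 1 with $d=1/4$ attains the upper bound. The lower bound holds with unit costs and five possible values.*

The exponent has a short heuristic explanation. Measure budget in standard deviations, and aim for regret $\delta\sqrt T$, where $\delta=e^{-z^2/2}$. The reference policy must stay about $\frac34z$ away from each edge of the window, or it would pay for corrections outside the window too often. An order-free bidder that cannot keep a full margin $z$ on both sides is therefore within $\frac14z$ of the reference policy.

A fluctuation of size $z$ for this bidder is then no worse than one of size $\frac54z$ for the reference policy. The latter has probability about $\delta^{25/16}$, which we set equal to $r/\sqrt T$. The margin $\frac34z$ is consistent with this choice because $1+(\frac34)^2=(\frac54)^2$.

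**Theorem 2.** *There is an absolute constant $c>0$ such that, for all sufficiently large $T$ and all $r\ge1$,*

$$c\sqrt T\le\mathcal R_{\rm CPC}(T,r)\le3\sqrt T .$$

*The lower bound holds with $C_l=0$, on instances where an order-aware policy never violates a constraint and has regret $o(1)$.*

**Theorem 3.** *For every $\varepsilon\in(0,1/2)$ and all sufficiently large $T$, the following holds. Suppose an order-aware policy has regret at most $r\in[1,\sqrt T]$ on a BCB instance. Given the median remaining budget of that policy at each time, Algorithm 1 with $d=0$ has regret at most $rT^\varepsilon$.*

On the hard instances, the expected hindsight optimum is within $r$ of $\mathrm{LP}$. The separations at $r=1$ therefore also hold against hindsight. All proofs are in the appendix.

## 5 Discussion

**Plain re-solving.** Re-solving alone does not attain Theorem 1. Take $B=N$ and three consecutive blocks of $N=T/3$ unit-cost requests. The first has value $\frac12+T^{-2}$, the second has fair $0/1$ values, and the third has value $\frac12$. Skipping the first block gives regret $o(1)$. Re-solving with exact forecasts enters the second block with budget $N/2$ and loses $\Omega(\sqrt T)$.

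**Unknown order.** Our information model is that of Ezra, Feldman, Gravin and Tang [3], who compare the rewards of order-unaware and order-aware policies. The closest result is by Ezra and Garbuz [4]. They show that with $k$ units the worst-case ratio of these rewards cannot be $1-o(1/\sqrt k)$. That bound does not address instances with small order-aware regret.

Our lower bounds share two devices with theirs: two orders with a common opening block, and an order revealed gradually along a tree. To our knowledge, the dependence on $r$, the matching upper bound, and the separation between one and two constraints are new.

**Low regret under structure.** Bounded regret is known for finitely many request types under suitable arrival assumptions [5–8]. Besbes, Kanoria and Kumar [9] obtain a spectrum of rates for i.i.d. values. Polylogarithmic regret is also known for non-stationary traffic under regularity conditions [10, 11]. Theorems 1 and 3 replace such conditions by the sole assumption that low regret is achievable. Our lower bounds apply to every method that uses only unordered future traffic, including the simulation policy of [9].

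**Algorithmic ingredients.** Infrequent re-solving with overrides appears in [7], and safety stocks go back to Littlewood [12]. Tracking a spending plan is known to give $\tilde O(\sqrt T)$ regret [13, 14]. Theorem 3 gives a guarantee relative to the best policy for each instance.

**Limits.** Algorithm 1 takes $r$ as an input and uses exact forecasts. The class $\mathcal I(T,r)$ is defined by regret against $\mathrm{LP}$. We do not know whether the exponent is unchanged when $r$ is unknown, or when the class is defined by hindsight regret. The results are asymptotic, and the constants are not tuned for deployment.

## 6 Conclusion

Under a budget, aggregate forecasts retain exactly a $16/25$ share of the improvement in the regret exponent that knowledge of the order can achieve. One spending curve recovers the rest. Under a budget and a CPC cap, unordered forecasts can lose the whole improvement.

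# APPENDIX

## A Proof for the Upper Bounds in Theorems 1 and 3

If $r>T^{1/2-\varepsilon}$, then by (1) following $f_0$ has regret at most $\sqrt T$, which meets both bounds. Assume from now on that $r\le T^{1/2-\varepsilon}$. Then $Q\ge T^{\Omega(1)}$, $\zeta\to\infty$ and $z=O(\sqrt{\log T})$.

Constants may depend on $\varepsilon$ but not on the instance or on $r$. The notation $\tilde O$ hides powers of $\log T$, and $L=\log^2T$.

Let $a_j$ be the number of alarms before round $j$. The definitions give

$$h_j\le f_j\le g_j,\qquad S_j\ge Q^4,\qquad \delta_jS_j=GQ^{a_j}. \tag{3}$$

A round ends at its first alarm. Hence every interval $(s,t]$ inside round $j<K$ satisfies

$$|Z_j(s,t]|\le\zeta\sigma_j(s,t]+\sigma_j(s)+1. \tag{4}$$

Let $\mathcal G$ be the event that $|Z_\phi(I)|\le L(\sigma_\phi(I)+1)$ for every $j\le K$, every interval $I\subseteq(t_j,n]$, and every $\phi$ that is one of $f_0,\dots,f_j,h_0,\dots,h_K,g_0,\dots,g_K$ or a difference of two of them. These rules are known at the stopping time $t_j$. Bernstein's inequality and a union bound therefore give $\Pr(\mathcal G^c)=T^{-\omega(1)}$.

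A difference of threshold rules has constant sign, so $\sigma_{f-g}(I)^2\le|m_{f-g}(I)|$. On $\mathcal G$, for the rules and intervals above, it follows that

$$|Z_f(I)-Z_g(I)|+|\sigma_f(I)-\sigma_g(I)|=\tilde O\Big(1+\sqrt{|m_{f-g}(I)|}\Big). \tag{5}$$

The first lemma is the standard Cramér estimate.

**Lemma 1.** *Let $X$ be a sum of independent centered variables bounded by 1 in absolute value, with standard deviation $\tau$. For $0\le y=O(\sqrt{\log T})$,*

$$\Pr(X\ge y\tau-L^2)\ge e^{-y^2/2}T^{-o(1)}.$$

*Proof.* If $\tau<L$, use Chebyshev's inequality. Otherwise tilt the law by $e^{\theta X}$ with $\theta=(y+3)/\tau$. Then $\log\mathbb Ee^{\theta X}=(y+3)^2/2+O(\theta^3\tau^2)$, and the error term is $o(1)$.

The tilted mean is $(y+3+o(1))\tau$ and the tilted variance is $(1+o(1))\tau^2$. So $X\in[y\tau,(y+6)\tau]$ with tilted probability at least $1/2$. Undoing the tilt gives probability at least

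$$\tfrac12\exp\big((y+3)^2/2-(y+3)(y+6)-o(1)\big)=e^{-y^2/2-O(y+1)}.\qquad\square$$

Call the plan $f_j$ *balanced* if $P_j(t_j)=b_{t_j}$. The plan $f_0$ is balanced.

**Lemma 2.** *On $\mathcal G$, suppose $f_0,\dots,f_j$ are balanced. Then $\sigma_j(t_j)=O(S_j)$. If $j<K$, each of the following is $\tilde O(S_j)$:*

- *(a) $|b_t-P_j(t)|$, for $t_j\le t\le t_{j+1}$;*
- *(b) $|m_{f_{j+1}-f_j}(t_{j+1},n]|$;*
- *(c) the sum of $c_t|x_t-f_j(v_t)|$ over round $j$.*

*Proof.* We use induction, starting from $\sigma_0(0)\le\sqrt T$. The bound on $\sigma_j(t_j)$ implies that $w_t$ and every $|Z_j(I)|$ in the round are $\tilde O(S_j)$.

(a) Just after a forced rejection, $b_t\le H_j(t)+w_t+1\le P_j(t)+w_t+1$. Since the last forced rejection, or since $t_j$ if there was none, $b-P_j$ has increased by at most $|Z_j(I)|$, where $I$ is the elapsed interval. This gives the upper bound. Forced acceptances give the lower bound in the same way.

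(b) The value $P_{j+1}(t_{j+1})$ lies between $P_j(t_{j+1})$ and $b_{t_{j+1}}$, so (a) applies.

(c) At the first forced rejection $t$, part (a) gives $P_j(t)-H_j(t)=\tilde O(S_j)$. The total volume of forced rejections is at most $1+\sum_{u>t}c_u(f_j-h_j)(v_u)$, which is $\tilde O(S_j)$ on $\mathcal G$. For forced acceptances use $g_j-f_j$.

Finally, (b) and (5) give $\sigma_{j+1}(t_{j+1})\le\sigma_j(t_{j+1})+\tilde O(\sqrt{S_j})$. Since $\sqrt{S_j}\le S_j/Q^2$, this is $O(S_{j+1})$ after either a drop or an alarm. $\square$

**Lemma 3.** *Given the history at $t_j$, round $j$ ends in an alarm with probability $\tilde O(1/Q)$. Consequently $\mathbb EQ^{a_K}=\tilde O(1)$.*

*Proof.* An interval $(s,t]$ that causes an alarm has $\sigma_j(s)>S_j/Q\ge Q^3$. So $\sigma_j(s)\in(a/2,a]$ for one of $O(\log T)$ powers of two $a\ge Q^3$.

Fix $a$, and let $s_a\ge t_j$ be the first time with $\sigma_j(s_a)\le a$. Cut $(s_a,n]$ into $O(L^4)$ cells, each of standard deviation at most $a/L^2$. Except with probability $T^{-\omega(1)}$, every subinterval of a cell has $|Z_j|\le2a/L$.

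Enlarge $(s,t]$ to the union $I$ of the cells it meets. This changes $Z_j$ by at most $4a/L$ and the standard deviation by at most $2a/L^2$. Hence

$$|Z_j(I)|>\zeta\sigma_j(I)+a/4\ge\zeta\sigma_j(I)+\zeta^2 .$$

For a fixed $I$, Bernstein's inequality bounds the probability of this by $2e^{-\zeta^2/2}=2/Q$. There are $\tilde O(1)$ pairs $(a,I)$, which proves the first claim. The second follows by conditioning on the $K$ rounds in turn. $\square$

The next lemma turns the existence of a good policy into deterministic inequalities about the traffic. They hold for all choices of intervals, so they can later be applied to intervals selected by a run of the algorithm.

**Lemma 4.** *Fix a time $s$, indices $i\le j<K$, and a number $\sigma\ge Q^2$ with $\delta_i\sigma\ge G/(2Q)$. Write $x\approx\sigma$ for $|x-\sigma|\le\sigma/L$, and put $\mu=dz+2\zeta$.*

*(a) Let $d=1/4$.*

- *If $\sigma_{g_i}(s,n]\approx\sigma$, then $\beta_s^*\le M_i(s)-(\frac34z-3)\sigma$.*
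- *If $\sigma_{h_i}(s,n]\approx\sigma$, then $\beta_s^*\ge H_i(s)+(\frac34z-3)\sigma$.*

*(b) Partition $(s,n]$ into consecutive, possibly empty, intervals $I_i,\dots,I_j$. Take either $\phi_l=h_l$ for all $l$, or $\phi_l=g_l$ for all $l$. Put*

$$A=\sum_lm_{\phi_l}(I_l),\quad \tau_l=\sigma_{\phi_l}(I_l),\quad \tau^2=\sum_l\tau_l^2,\quad \Gamma=\zeta\sum_l\tau_l+(\mu-3)\sigma .$$

*If $\tau\approx\sigma$, then $\beta_s^*\ge A+\Gamma$ in the first case and $\beta_s^*\le A-\Gamma$ in the second.*

*Proof.* (a) Suppose the first inequality fails. With probability at least $1/2$ we have $b_s^*\ge\beta_s^*$. Independently, by Lemma 1, the later requests with $g_i=1$ cost at most $M_i(s)-(\frac34z-2)\sigma$ in total, with probability at least

$$e^{-9z^2/32}T^{-o(1)}=Q^{-\gamma K}T^{-o(1)}.$$

When both events occur, $b_n^*=0$ forces the reference policy to spend at least $\sigma$ on values below $p-\delta_i$. Thus $r\ge\delta_i\sigma Q^{-\gamma K}T^{-o(1)}\ge rQ^7T^{-o(1)}$, a contradiction. For the second inequality, an upward fluctuation in the same way forces the policy to reject cost $\sigma$ of values above $p+\delta_i$.

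(b) Take $\phi_l=h_l$. Put $y_l=\zeta+\mu\tau_l/\tau$ and

$$E_l=\{Z_{h_l}(I_l)\ge y_l\tau_l-L^2\},\qquad E=\bigcap_lE_l .$$

The events $E_l$ are independent. By the Euclidean triangle inequality,

$$\tfrac12\sum_{k=i}^ly_k^2\le\tfrac12\big(\zeta\sqrt{l-i+1}+\mu\big)^2\le(l-i+1)\log Q+z\mu+\tfrac12\mu^2 .$$

Also $z\mu+\mu^2/2=(\gamma K+4(1+d)\sqrt K+4)\log Q$. Lemma 1 and the definition of $G$ now give

$$\Pr(E_i\cap\dots\cap E_l)\ge Q^{3-(l-i)}\,(r/G)\,T^{-o(1)} .$$

Let $Y_l$ be the cost of the requests in $I_l$ with $h_l=1$ that the reference policy rejects, counting fractions. By (2), $\mathbb EY_l\le r/\delta_l$. The policy is online, so $Y_l$ and $E_i,\dots,E_l$ are jointly independent of the later events. Therefore

$$\mathbb E[Y_l\mid E]=\mathbb E[Y_l\mid E_i\cap\dots\cap E_l]\le\frac{G\,T^{o(1)}}{\delta_iQ^3}=o(\sigma).$$

Given $E$, we thus have $\sum_lY_l\le\sigma$ with probability $1-o(1)$. We also have $b_s^*\le\beta_s^*$ with conditional probability at least $1/2$, since $b_s^*$ is independent of $E$. On an outcome where all of these hold,

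$$\beta_s^*\ge b_s^*\ge A+\sum_lZ_{h_l}(I_l)-\sum_lY_l\ge A+\zeta\sum_l\tau_l+\mu\tau-KL^2-\sigma\ge A+\Gamma .$$

For $\phi_l=g_l$, define $E_l$ with $-Z_{g_l}$, and let $Y_l$ be the spending in $I_l$ on requests with $g_l=0$. The same estimates give an outcome with

$$\beta_s^*\le b_s^*\le A+\sum_lZ_{g_l}(I_l)+\sum_lY_l\le A-\Gamma.\qquad\square$$

**Lemma 5.** *On $\mathcal G$, all of $f_0,\dots,f_K$ are balanced.*

*Proof.* Suppose $f_0,\dots,f_j$ are balanced, with $j<K$, and let $t=t_{j+1}$. We must show that $H_j(t)\le b_t\le M_j(t)$. This is clear if $t=0$. For $t\ge1$ we first prove the lower inequality.

Let $s\le t$ be the last request that lay in the window of its round and had $x_s>0$, and let $i$ be that round. If there is no such request, let $s=0$ and let $i$ be the round containing request 1.

Put $\sigma=\sigma_i(s)$. The drop rule gives $\sigma\ge S_i/Q-1\ge S_i/(2Q)$, and Lemma 2 gives $\sigma=O(S_i)$. By (3), $\sigma$ meets the hypotheses of Lemma 4.

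For $i\le l\le j$ let $J_l=(s,t]\cap(t_l,t_{l+1}]$. Put $I_l=J_l$ for $l<j$, and $I_j=J_j\cup(t,n]$. Define $A,\tau_l,\tau$ as in Lemma 4(b) with $\phi_l=h_l$. By the choice of $s$, the algorithm acts as $h_l$ on $J_l$. Hence

$$b_t-H_j(t)=b_s-A-\sum_lZ_{h_l}(J_l). \tag{6}$$

Let $\Delta=P_i(s)-A=\sum_lm_{f_i-h_l}(I_l)$, a sum of nonnegative terms. By Lemma 2(a) and (5), the right side of (6) is at least $\Delta-\tilde O(S_i+\sqrt\Delta)$. This is positive if $\Delta>QS_i$.

Assume then that $\Delta\le QS_i$. By Lemma 2(b), $|m_{f_l-f_i}(I)|=\tilde O(S_i)$ for every $I\subseteq(t_l,n]$. Each use of (5) below therefore has error

$$\tilde O\big(\sqrt{QS_i}\big)=\tilde O\big(\sigma/\sqrt Q\big),$$

where we used $S_i\ge Q^4$. Comparing $h_l$ with $f_i$ on $I_l$ gives $\tau\approx\sigma$.

Next apply (4) to $J_l$. Compare $f_l$ with $h_l$ on $J_l$, and with $f_i$ on the remaining horizon. This gives $|Z_{h_l}(J_l)|\le\zeta\tau_l+2\sigma$. Since $\zeta\to\infty$, by (6) it suffices to prove

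$$b_s\ge A+\zeta\sum_l\tau_l+\zeta\sigma-O(\sigma). \tag{7}$$

If $s=0$, then $b_s=\beta_s^*$, and Lemma 4(b) gives (7). If $s\ge1$, request $s$ was not a forced rejection, so $b_s\ge\min\{\beta_s,H_i(s)+w_s\}-1$. There are three cases.

- **The minimum is $H_i(s)+w_s$.** Here $H_i(s)\ge A$. By Cauchy–Schwarz, $\zeta\sum_l\tau_l\le z\tau\le z\sigma+\sigma$. This gives (7).
- **The minimum is $\beta_s$, and $d=0$.** Lemma 4(b) gives (7).
- **The minimum is $\beta_s$, and $d=1/4$.** Since $\beta_s$ is the midpoint, $M_i(s)-\beta_s=\beta_s-H_i(s)\le w_s$. So $M_i(s)-H_i(s)=\tilde O(S_i)$, and (5) gives $\sigma_{g_i}(s,n]\approx\sigma$. By Lemma 4(a),
$$b_s\ge M_i(s)-(z+\zeta)\sigma-1\ge\beta_s^*-(\tfrac14z+\zeta)\sigma-O(\sigma).$$
Lemma 4(b), with $\mu=\frac14z+2\zeta$, gives (7).

For the upper inequality, let $s$ be the last window request with $x_s<1$, with the same convention if there is none. The algorithm then acts as $g_l$ on $J_l$. Taking $\phi_l=g_l$, identity (6) becomes

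$$M_j(t)-b_t=A-b_s+\sum_lZ_{g_l}(J_l).$$

Put $\Delta=A-P_i(s)$. For $s\ge1$ we have $b_s\le\max\{\beta_s,M_i(s)-w_s\}+1$. The same cases now apply, using the second statement in each part of Lemma 4. $\square$

**Bounding the regret.** For a request $u$ served under plan $f_j$,

$$|x_u-f_0(v_u)|\le|x_u-f_j(v_u)|+\sum_{l<j}|f_{l+1}(v_u)-f_l(v_u)| .$$

The first term vanishes outside window $j$, and it vanishes everywhere if $j=K$. The term with index $l$ vanishes outside window $l$. On $\mathcal G$, Lemmas 2 and 5 and (3) therefore give

$$\mathrm{Loss}\le\sum_{j<K}\delta_j\,\tilde O(S_j)=\tilde O(GQ^{a_K}).$$

They also give $|b_n|=|Z_K(t_K,n]|=\tilde O(S_K)$, where $S_K=rQ^{\gamma K+4+a_K}\le GQ^{a_K}$.

Outside $\mathcal G$, both $\mathrm{Loss}$ and $|b_n|$ are $O(T)$. By (1) and Lemma 3, the regret is $\tilde O(G)$. Finally,

$$G\le r\big(\sqrt T/r\big)^{\gamma/(1+\gamma)}\,T^{(5\sqrt K+8)/(2K)}\le r\big(\sqrt T/r\big)^{\gamma/(1+\gamma)}\,T^{\varepsilon/2}.$$

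The exponent $\gamma/(1+\gamma)$ equals $9/25$ for $d=1/4$ and $0$ for $d=0$. This proves both upper bounds. $\square$

## B Proof for the Lower Bound in Theorem 1

We prove the bound $r^{16/25}T^{9/50-o(1)}$ for $r\le T^{1/2-\varepsilon}$. The theorem for larger $r$ follows because $\mathcal R_{\rm BCB}$ is nondecreasing in $r$.

Put $N=2\lfloor T/4\rfloor$, $\sigma=\sqrt N/2$ and $\delta=(r/(3\sigma))^{16/25}$. Let $w$ be the least multiple of 4 that is at least $\sigma\sqrt{2\log(1/\delta)}$. All costs are 1, and $B=N/2+9w/4$. There are five blocks.

| Block | Requests | Value |
|---|---|---|
| Open | $w/2$ | $1/2$ |
| Mid | $2w$ | $1/2$ |
| Plus | $w$ | $1/2+\delta$ |
| Minus | $w$ | $1/2-\delta$ |
| Random | $N$ | $0$ or $1$, equally likely |

Consider two orders, each completed to length $T$ by requests of value 0.

- Order 1: Open, Plus, Random, Mid, Minus.
- Order 2: Open, Minus, Random, Plus, Mid.

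Identity (1) holds with $p=1/2$ and no padding. Let $N/2+\xi$ be the number of requests of value 1.

**With the order.** In order 1, skip Open. In order 2, buy Open and skip Minus. Apart from this, buy every request of positive value while the budget lasts. The regret in order 1 is at most

$$\mathbb E\big[(\xi-\tfrac54w)^++\delta(-\xi-\tfrac34w)^++(-\xi-\tfrac74w)^+\big].$$

In order 2 the same bound holds with $\xi$ negated.

Hoeffding's inequality gives $\mathbb E(\pm\xi-x)^+\le\sigma e^{-x^2/(2\sigma^2)}$ for $x\ge\sigma$. So the regret is at most $\sigma(2\delta^{25/16}+\delta^{49/16})\le r$, and both instances lie in $\mathcal I(T,r)$.

**Without the order.** The amount $Y$ bought from Open has the same law in both orders. By Lemma 1, each of the events $\xi\ge w+2\sigma$ and $\xi\le-w-2\sigma$ has probability at least $\delta T^{-o(1)}$. Both are independent of all decisions made before Random.

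Suppose $\Pr(Y\ge w/4)\ge1/2$, and use order 1. On this event, the policy either rejects at least $\sigma$ of Plus and loses $\delta\sigma$, or enters Random with budget at most $N/2+w+\sigma$. In the latter case, if $\xi\ge w+2\sigma$, the rejected requests of value 1 and the overspending total at least $\sigma$. This contributes at least $\sigma/2$ to (1).

Otherwise $\Pr(Y<w/4)\ge1/2$, and we use order 2. On this event, the policy either buys at least $\sigma$ of Minus and loses $\delta\sigma$, or enters Random with budget at least $N/2+2w-\sigma$. In the latter case, if $\xi\le-w-2\sigma$, at least $\sigma$ is left unspent or spent on value 0. This again contributes at least $\sigma/2$.

In one of the two orders, the regret is therefore at least $\delta\sigma T^{-o(1)}=r^{16/25}T^{9/50-o(1)}$. $\square$

## C Proof for Theorem 2

For the upper bound, follow an optimal LP solution, chosen from the multiset of laws and with equal laws treated alike. This policy is order-free and has expected value $\mathrm{LP}$. Each of its three expected penalties is at most the standard deviation of the corresponding sum, and hence at most $\sqrt T$.

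**The instances.** Put $C_l=0$, $C_u=1/4$ and

$$N=2\lfloor T/4\rfloor,\quad \ell=\lceil4\log\log T\rceil,\quad D=\lceil32\cdot3^\ell\sqrt T\log T\rceil,\quad B=\frac{N+3D}4 .$$

There are three kinds of traffic.

- There are $N/2+2D$ *free* requests, with $c=0$ and $k=1$.
- There are $N$ *random* requests. Each equals $(c,k,v)=(\frac12,1,1)$ with probability $\frac12$, and is otherwise *empty*, meaning $(0,0,0)$. Let $N/2+\xi$ of them be nonempty.
- A *neutral block* of price $\pi$ consists of $D$ requests with $c=\pi$, $k=1$ and $cv=\pi/2-1/16$.

Starting from $J_0=[\frac58,\frac78]$, remove middle thirds $\ell$ times. Include one neutral block for each endpoint of the $2^\ell$ remaining intervals, and one for each of the prices $\frac12$ and $1$.

Signs $e_1,\dots,e_\ell\in\{\pm1\}$ determine the order. Let $J_i$ be the left third of $J_{i-1}$ if $e_i=-1$, and the right third otherwise. Let $a_i$ be the midpoint of $J_i$, whose length is $|J_i|=3^{-i}/4$. The requests arrive as follows:

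1. the free requests;
2. stage 0, consisting of the blocks of prices $\frac12$ and $1$;
3. stages $i=1,\dots,\ell$, where stage $i$ consists of the blocks with prices in $J_{i-1}\setminus J_i$, in increasing order;
4. the random requests;
5. the two blocks at the endpoints of $J_\ell$.

This uses $(3/4+o(1))T$ requests. Empty requests fill the remaining places.

**Dual form.** Let $s_1=B-\text{cost}$ and $s_2=\text{clicks}/4-\text{cost}$ be the final slacks. Put $\rho_t=c_tv_t-c_t/2+k_t/16$. Then

$$\Pi=\frac B4+\sum_t\rho_tx_t-\sum_{i=1,2}\Big(\tfrac14s_i^++\tfrac34s_i^-\Big).$$

Here $\rho=1/16$ for free requests, $\rho=5/16$ for nonempty random requests, and $\rho=0$ otherwise.

Buying all free and random requests, together with $D/2$ from each block of stage 0, makes both expected slacks zero. Hence $\mathrm{LP}=B/4+\mathbb E\sum_t\rho_t$. If $W$ is the amount of free and nonempty random requests declined, then

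$$\text{regret}\ge\mathbb E\big[W/16+(|s_1|+|s_2|)/4\big]. \tag{8}$$

**With the order.** Buy all free and random requests. In stage 0, buy $D/2$ requests at average price $\frac32-a_\ell$. Skip stages $1,\dots,\ell$. From the last two blocks, buy $D/2-\xi$ requests at total cost $a_\ell D/2-\xi/2$.

If $|\xi|\le\sqrt T\log T$, the average price required in the last step is within $4|\xi|/D\le|J_\ell|/2$ of $a_\ell$. The purchase is then possible, and $W=s_1=s_2=0$. For larger $|\xi|$, skip the last two blocks.

Throughout, truncate any purchase that would make a slack negative. Both slacks only decrease after the free requests, so no truncation occurs when $|\xi|\le\sqrt T\log T$. The policy is always feasible, and its regret is $O(T)\Pr(|\xi|>\sqrt T\log T)=o(1)$.

**Without the order.** Choose the signs independently and uniformly, and let $R$ be the average regret of an order-free policy. Call a random variable an *error* if its expected absolute value is $O(R)$, with an absolute constant. By (8), up to errors, the total neutral amount bought is $D-\xi$ and its cost is $3D/4-\xi/2$.

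Let $U_i$ and $V_i$ be the amount and cost of the neutral purchases after stage $i$, and put $X_i=V_i-a_iU_i$. Subtracting the earlier purchases from the totals gives

$$X_i=A_i+(a_i-\tfrac12)\xi+\text{error}, \tag{9}$$

where $A_i$ depends only on $e_1,\dots,e_i$ and the policy's random seed. This holds because the information available to an order-free policy through stage $i$ does not depend on the later signs. It follows that $\mathbb E[e_{i+1}X_i]=O(R)$ for $i<\ell$.

Prices in stage $i+1$ satisfy $e_{i+1}(\pi-a_i)\ge-|J_i|/2$. All later neutral prices satisfy $e_{i+1}(\pi-a_i)\ge|J_i|/6$. Therefore

$$e_{i+1}X_i\ge|J_i|\big(\tfrac23U_{i+1}-\tfrac12U_i\big),\qquad\text{and so}\qquad \mathbb EU_{i+1}\le\tfrac34\,\mathbb EU_i+O(3^iR).$$

Since $\mathbb EU_0\le D+O(R)$, this yields

$$3^{-\ell}\,\mathbb EU_\ell\le(3/4)^\ell\,3^{-\ell}D+O(R)=o(\sqrt T)+O(R).$$

Finally, $|X_\ell|\le3^{-\ell}U_\ell/8$ and $a_\ell-\frac12\ge\frac18$. The variable $\xi$ is symmetric and independent of the signs and the seed. Multiplying (9) by $\operatorname{sgn}\xi$ and taking expectations gives

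$$\mathbb E|\xi|\le3^{-\ell}\,\mathbb EU_\ell+O(R)\le o(\sqrt T)+O(R).$$

As $\mathbb E|\xi|=\Theta(\sqrt T)$, we conclude that $R=\Omega(\sqrt T)$. Some order has regret at least this average. $\square$
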